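# When Does the Variance Take Over? Sums of Sub-Weibull Vectors in Arbitrary Norms and a Phase Transition at α = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be a sum of $n$ i.i.d. mean-zero random vectors in $\mathbb R^d$ whose one-dimensional marginals have standard deviation at most $\sigma$ and Orlicz $\Psi_\alpha$-norm at most $K=\kappa\sigma$. We ask how large $n$ must be before $\mathbb E\|S_n\|\le 2\sigma\sqrt n\,\mathbb E\|g\|$ holds for every norm, where $g$ is standard Gaussian. The answer has a phase transition at $\alpha=2$. For $1\le\alpha<2$ it is $\kappa^2d^{1-\alpha/2}$ up to logarithms, so about $\sqrt d$ sub-exponential vectors are necessary and sufficient. Up to powers of $\log\kappa$, it is $\kappa^2\log d$ for $\alpha=2$, and $\kappa^2$ for $\alpha>2$, however large the dimension. Chaining the scalar Bernstein inequality gives about $\kappa^2d$ in all three cases. The upper bounds come from a Bernstein inequality in the convex order, whose leading term is $(1+\varepsilon)\sigma\sqrt n$ and whose remainder is nearly linear in $K$. Its proof represents each summand by a random contraction of Gaussian space and compares adding the summands with composing the contractions.

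## 1 Introduction

Many error bounds in high-dimensional statistics reduce to the norm of a sum of independent vectors. Often the available information concerns only the variances and the tails of linear functionals.

**Definition 1.** For $\alpha\ge1$, let $\|\xi\|_{\Psi_\alpha}=\inf\{s>0:\mathbb E e^{(|\xi|/s)^\alpha}\le2\}$. For a random vector, let $\|X\|_{\Psi_\alpha}=\sup_{|u|=1}\|\langle X,u\rangle\|_{\Psi_\alpha}$. For $0<\sigma\le K$, the class $\mathcal P_\alpha(d,\sigma,K)$ consists of the mean-zero vectors $X\in\mathbb R^d$ with
$$\operatorname{Cov}(X)\preceq\sigma^2I,\qquad \|X\|_{\Psi_\alpha}\le K .$$
We write $\kappa=K/\sigma$, and $S_n$ for a sum of $n$ independent copies of $X$.

Shen and Lv (2026) emphasize that $\kappa$ can be large, so that the two parameters should be kept apart. For $d=1$, their inequalities and that of Koltchinskii (2011) give, with probability at least $1-2e^{-t}$,
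$$|S_n|\le C\sigma\sqrt{nt}+CK\log^{1/\alpha}(2\kappa)\,t. \tag{1}$$
At a fixed confidence level, the variance term dominates after roughly $\kappa^2$ observations.

For vectors, the central limit theorem gives $\limsup_n \mathbb E\|S_n\|/\sqrt n\le\sigma\mathbb E\|g\|$ for every norm, but it does not say when this bound sets in. This raises the following question.

> *How many sub-Weibull vectors must be added before their variance controls the sum in every norm?*

**Definition 2 (Variance threshold).** Let $N_\alpha(d,\kappa)$ be the least $N$ such that
$$\mathbb E\|S_n\|\le2\sigma\sqrt n\;\mathbb E\|g\|$$
for all $n\ge N$, all $X\in\mathcal P_\alpha(d,\sigma,\kappa\sigma)$, and all seminorms on $\mathbb R^d$.

Theorems 3 and 4 below give the following answer.

**Corollary 1 (Phase transition).** *Let $\alpha\ge1$, $\varepsilon\in(0,1)$ and $d,\kappa\ge C_\alpha$. With $c,C>0$ depending only on $\alpha$ and $\varepsilon$,*
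$$
\begin{aligned}
c\,\kappa^2d^{1-\alpha/2}&\le N_\alpha(d,\kappa)\le C\kappa^2d^{1-\alpha/2}\log^5(\kappa d) &&\text{for }1\le\alpha<2,\\
c\,\kappa^2\log\kappa\,\log d&\le N_2(d,\kappa)\le C\kappa^2\log^{2+\varepsilon}\!\kappa\,\log d,\\
c\,\kappa^2\log^{2/\alpha}\!\kappa\,\log(d\wedge\kappa)&\le N_\alpha(d,\kappa)\le C\kappa^2\log^{2+\varepsilon}\!\kappa\,\log(d\wedge\kappa) &&\text{for }\alpha>2.
\end{aligned}
$$

The dimension thus enters polynomially below $\alpha=2$ and logarithmically at $\alpha=2$. Above $\alpha=2$, the threshold stays bounded as $d\to\infty$. No density, symmetry or independence of coordinates is assumed. In the upper bounds, the factor 2 of Definition 2 may be replaced by $1+\varepsilon$.

### 1.1 Related works

One line of work uses chaining. For $\alpha\ge2$, Talagrand's comparison theorem gives $\mathbb E\|S_n\|\le CK\sqrt n\,\mathbb E\|g\|$, which ignores the variance. Chaining the mixed tail (1) over the dual unit ball $T$ (Dirksen, 2015; Talagrand, 2021) gives
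$$\mathbb E\|S_n\|\le C\sigma\sqrt n\,\gamma_2(T)+CK\log^{1/\alpha}(2\kappa)\,\gamma_1(T).$$
Here $\gamma_2(T)\asymp\mathbb E\|g\|$, while the ratio $\gamma_1(T)/\gamma_2(T)$ can be of order $\sqrt d$. The first term therefore dominates for all norms only when $n\gtrsim\kappa^2d\log^{2/\alpha}(2\kappa)$. The Euclidean bound in Lemma 5 of Shen and Lv (2026) has the same feature. Jeong et al. (2022) study the dependence on $\kappa$ for quadratic processes.

Another line assumes log-concavity. Eldan and Lehec (2014) compare norms of log-concave and Gaussian vectors through a martingale. The result closest to ours is that of Brazitikos (2026), who shows that order $\log d$ isotropic log-concave summands suffice for Gaussian behavior in every norm. Such vectors are sub-exponential. Corollary 1 shows that their tails alone would only give $\sqrt d$.

A third line concerns the convex order. Van Handel (2025) proved that every mean-zero vector satisfies
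$$X\le_{\rm cx}C_0\|X\|_{\Psi_2}\,g \tag{2}$$
for a universal $C_0\ge1$. Hua, Song and Tudose (2026) realized such dominations by couplings with uniformly log-concave conditional laws. We rely on both results, neither of which involves the variance. Khribch and Chérief-Abdellatif (2026) study convex-order comparison under Bernstein moment conditions and its obstructions in higher dimension.

| | $1\le\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|
| Chaining with (1), sufficient | $\kappa^2d$ | $\kappa^2d$ | $\kappa^2d$ |
| This work, necessary and sufficient | $\kappa^2d^{1-\alpha/2}$ | $\kappa^2\log d$ | $\kappa^2$ |

*Table 1. Sample size at which the variance controls every norm. Powers of $\log\kappa$ are omitted, and so are powers of $\log d$ when $\alpha<2$.*

### 1.2 Our contributions

Section 2 proves a Bernstein inequality in the convex order for sub-Gaussian vectors. The main new step is Lemma 2. It writes a sum of $n$ vectors as one vector with the sub-Gaussian constant of a *single* summand, plus about $\log_2n$ corrections controlled by the covariance. This is what produces the power $\kappa^2$.

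Section 3 treats general $\alpha$ and gives the lower bounds. The power of $\kappa$ matters there even when $\kappa$ is bounded, because truncating a $\Psi_\alpha$ vector with $\alpha<2$ produces a sub-Gaussian constant that is polynomial in $d$. Section 4 gives applications, and Section 5 describes what remains open. The proofs are in the Supplementary Material.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|$ for an arbitrary seminorm. The standard Gaussian vector $g$ has law $\gamma$ and is independent of any random factor multiplying it. The relation $X\le_{\rm cx}Y$ means that $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$, and $\le_{\rm st}$ denotes stochastic order. Constants are universal unless stated otherwise.

## 2 A Bernstein inequality in the convex order

Let $\mathcal E$ be a standard exponential variable. For $r\ge1$, put $\eta_r=\sqrt{\log(er)+\mathcal E}$. The vector $\eta_rg$ has sub-exponential marginals and will play the role of the second term in (1).

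**Definition 3.** We write $S\in\mathcal B_r(a,b)$ if $S$ has the law of a sum $U+V$ with
$$U\le_{\rm cx}a\,g,\qquad V\le_{\rm cx}b\,\eta_r\,g .$$

In that case $\mathbb E\|S\|\le(a+b\sqrt{2+\log r})\,\mathbb E\|g\|$ for every seminorm.

Let $\mathcal C$ be the set of 1-Lipschitz maps $\mathbb R^d\to\mathbb R^d$ that are gradients of convex functions. For a Lipschitz map $\Phi$, put $m(\Phi)=\int\Phi\,d\gamma$. The first lemma restates the construction of Hua, Song and Tudose (2026).

**Lemma 1 (Random contraction).** *If $2Y\le_{\rm cx}g$, there is a random $\Phi\in\mathcal C$ such that $m(\Phi)$ has the law of $Y$, and $\Phi(g)\sim\gamma$ when $g$ is independent of $\Phi$.*

A composition of independent maps of this kind still preserves $\gamma$. Its mean is therefore dominated by $g$, however many maps are composed. The next lemma measures how far this mean is from the sum of the individual means.

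**Lemma 2 (Dyadic decomposition).** *Let $Y_1,\dots,Y_n$ be independent, with $2Y_i\le_{\rm cx}g$ and $n\le2^k$. On a suitable probability space,*
$$\sum_{i=1}^nY_i=Z+\sum_{j=1}^kR_j,\qquad Z\le_{\rm cx}g,\qquad R_j\le_{\rm cx}\pi\Lambda_j^{1/2}g .$$
*Each $\Lambda_j$ is a sum of independent random matrices lying between $0$ and $I$, and $\mathbb E\Lambda_j\preceq\sum_i\operatorname{Cov}(Y_i)$.*

A matrix Chernoff bound for $\Lambda_j$ now gives an inequality that does not require identical distributions.

**Theorem 1 (Heterogeneous summands).** *Let $X_1,\dots,X_n$ be independent and mean zero, with $\|X_i\|_{\Psi_2}\le K$. Suppose that $\sum_i\operatorname{Cov}(X_i)\preceq v^2I$ and $\sum_i\mathbb E|X_i|^2\le rv^2$, where $r\ge1$. Then*
$$\sum_{i=1}^nX_i\in\mathcal B_r\big(Cv\log(2n),\ CK\log(2n)\big).$$

One may always take $r=d$. For i.i.d. summands, the logarithm can be removed from the leading term.

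**Theorem 2 (I.i.d. summands).** *Let $X\in\mathcal P_2(d,\sigma,K)$ and $\mathbb E|X|^2\le r\sigma^2$, where $r\ge1$. For all $n\ge1$ and $\varepsilon\in(0,1)$,*
$$S_n\in\mathcal B_r\Big((1+\varepsilon)\sigma\sqrt n,\ C_\varepsilon K\log^{1+\varepsilon}(e\kappa)\Big).$$

Gaussian summands show that the leading constant cannot be smaller than 1.

## 3 General $\alpha$ and the phase transition

For $\alpha<2$, we reduce to Theorem 2 by truncation. For $\alpha>2$, the dimension disappears because, apart from a small sub-Gaussian component, the vector has bounded mean square length.

**Lemma 3 (Splitting).** *Let $\alpha>2$, let $X$ be mean zero with $\|X\|_{\Psi_\alpha}\le K$, and let $0<\lambda\le K$. Then $X=X'+X''$, where $X'$ and $X''$ are functions of $X$ and*
$$X'\le_{\rm cx}C_0\lambda g,\qquad \mathbb E|X''|^2\le4C_0^2\lambda^2(K/\lambda)^{2\alpha/(\alpha-2)} .$$

For $\varepsilon\in(0,1)$, define
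$$
\Delta_\alpha=\begin{cases}
d^{1/2-\alpha/4}\log^{2+\varepsilon}(e\kappa d)&\text{for }1\le\alpha<2,\\
\log^{1+\varepsilon}(e\kappa)\sqrt{\log(ed)}&\text{for }\alpha=2,\\
\log^{1+\varepsilon}(e\kappa)\sqrt{\log(e(d\wedge\kappa))}&\text{for }\alpha>2.
\end{cases}
$$

**Theorem 3 (Upper bounds).** *Let $X\in\mathcal P_\alpha(d,\sigma,K)$ and $n\ge1$. Then $S_n=U+V$, where $U\le_{\rm cx}(1+\varepsilon)\sigma\sqrt n\,g$ and, for every seminorm,*
$$(\mathbb E\|V\|^2)^{1/2}\le\big(\varepsilon\sigma\sqrt n+C_{\alpha,\varepsilon}K\Delta_\alpha\big)\mathbb E\|g\| .$$
*In particular,*
$$\mathbb E\|S_n\|\le\big((1+2\varepsilon)\sigma\sqrt n+C_{\alpha,\varepsilon}K\Delta_\alpha\big)\mathbb E\|g\| .$$

**Theorem 4 (Lower bounds).**

1. *Let $1\le\alpha<2$, $d\ge C_\alpha$ and $\kappa\ge1$. There is $X\in\mathcal P_\alpha(d,\sigma,K)$ such that, for each $n\ge\kappa^2$, some nonzero seminorm satisfies*
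$$\mathbb E\|S_n\|\ge cKd^{1/2-\alpha/4}\,\mathbb E\|g\| .$$
2. *Let $\alpha\ge2$ and $d,\kappa\ge C_\alpha$. Then $N_\alpha(d,\kappa)\ge c\kappa^2\log^{2/\alpha}\!\kappa\,\log D$, where $D=d$ if $\alpha=2$ and $D=d\wedge\lfloor\kappa\rfloor$ if $\alpha>2$.*

The two parts reflect different obstructions. When $\alpha<2$, a $\Psi_\alpha$ vector of length $\sqrt d$ may take only about $\exp(d^{\alpha/2})$ values. About $d^{1-\alpha/2}$ copies are then needed to reach the entropy of a Gaussian. When $\alpha\ge2$, the obstruction is the classical Poisson behavior of maxima of sparse sums.

## 4 Applications

### 4.1 Mean estimation

Let $\widehat\mu$ be the average of $n$ independent copies of $\mu+X$. Given a seminorm, put $\rho=\sup_{|u|\le1}\|u\|$.

**Corollary 2.** *Let $\alpha\ge2$, $\varepsilon\in(0,1)$ and $X\in\mathcal P_\alpha(d,\sigma,K)$. Put $r=d$ if $\alpha=2$, and $r=d\wedge\kappa$ if $\alpha>2$. For every seminorm and $t\ge1$, with probability at least $1-2e^{-t}$,*
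$$\|\widehat\mu-\mu\|\le\left(\frac{(1+\varepsilon)\sigma}{\sqrt n}+\frac{C_{\alpha,\varepsilon}K\log^{1+\varepsilon}(e\kappa)\sqrt{\log r+t}}{n}\right)\big(\mathbb E\|g\|+\rho\sqrt{2t}\big).$$

Thus the sample mean obeys the Gaussian confidence bound at scale $\sigma$ once $n\gg\kappa^2\log^{2+2\varepsilon}(e\kappa)(\log r+t)$. No type or smoothness assumption on the norm is needed.

### 4.2 Normal approximation

For isotropic summands, the Wasserstein bounds for general laws in Zhai (2018), Eldan et al. (2020) and Bonis (2020) are at least of order $d/\sqrt n$. They are small compared with the natural scale $\sqrt d$ only when $n\gg d$.

**Corollary 3.** *Let $X\in\mathcal P_\alpha(d,1,\kappa)$ have covariance $I$, and let $\varepsilon\in(0,1/2)$. If $n\ge C_{\alpha,\varepsilon}\kappa^2\Delta_\alpha^2$, then $W_2(S_n/\sqrt n,\,g)\le6\sqrt{\varepsilon d}$.*

For sub-exponential vectors with bounded $\kappa$, it therefore suffices that $n\gg\sqrt d\log^5d$.

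## 5 Discussions

We have determined the powers of $d$ and $\kappa$ in the variance threshold for every $\alpha\ge1$. For $\alpha\ge2$, the upper and lower bounds also have the same logarithmic dependence on $d$. They do not match in the power of $\log\kappa$, nor in the power of $\log d$ when $\alpha<2$. At $\alpha=2$ the gap is $\log^{1+\varepsilon}\kappa$, and the larger power comes from adding the levels of Lemma 2 by the triangle inequality.

One way to close this gap would be to prove that $S_n\in\mathcal B_d((1+\varepsilon)\sigma\sqrt n,C_\varepsilon L)$ whenever $\operatorname{Cov}(X)\preceq\sigma^2I$ and all marginals satisfy the $(\sigma,L)$ moment condition of Shen and Lv (2026) with $\alpha=2$. We have not proved this. Versions for dependent data would also be of interest.

## References

- Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178.
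- Brazitikos, S. (2026). A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.
- Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.* 20.
- Eldan, R. and Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. *Lecture Notes in Math.* 2116.
- Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.
- Gao, J. (2015). Quantum union bounds for sequential projective measurements. *Phys. Rev. A* 92.
- Hua, D., Song, A. and Tudose, S. (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.
- Jeong, H., Li, X., Plan, Y. and Yılmaz, Ö. (2022). Sub-Gaussian matrices on sets: optimal tail dependence and applications. *Comm. Pure Appl. Math.* 75.
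- Khribch, E. M. and Chérief-Abdellatif, B.-E. (2026). Convex-order comparison under Bernstein moment bounds: sharp constants and dimensional obstructions. arXiv:2609.02398.
- Koltchinskii, V. (2011). Von Neumann entropy penalization and low-rank matrix estimation. *Ann. Statist.* 39.
- Mallows, C. L. (1968). An inequality involving multinomial probabilities. *Biometrika* 55.
- Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Shen, Y. and Lv, J. (2026). Sharp concentration inequalities: phase transition and mixing of Orlicz tails with variance. arXiv:2603.25934.
- Song, A. (2026). Sum of Gaussian vectors and large sets. arXiv:2602.22342.
- Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
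- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
- Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170.

# Supplementary Material

We use two standard facts without comment: conditional expectation decreases the convex order, and independent sums preserve it. The other elementary rules for $\le_{\rm cx}$ and $\mathcal B_r$ are collected in Lemma 6 of Section D. The matrix estimates are in Lemma 7.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

Suppose first that $Y$ takes finitely many values $y_j$, with probabilities $p_j$. Since $Y\le_{\rm cx}g/2$, Proposition 3.3 of Hua, Song and Tudose (2026) gives log-concave functions $f_j$ with
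$$\sum_jp_jf_j=1,\qquad\int f_j\,d\gamma=1,\qquad\int xf_j(x)\,d\gamma(x)=y_j .$$
By the contraction theorem of Caffarelli (2000), the Brenier map from $\gamma$ to $f_j\gamma$ belongs to $\mathcal C$. Let $\Phi$ equal this map with probability $p_j$.

In general, apply this construction to conditional expectations of $Y$ along increasing finite $\sigma$-fields that generate $\sigma(Y)$. Equip $\mathcal C$, which is closed under locally uniform convergence, with that topology. Since $|\Phi(0)|\le|m(\Phi)|+\sqrt d$, the resulting random maps are tight by the Arzelà–Ascoli theorem. Both $m$ and the evaluation $(\Phi,x)\mapsto\Phi(x)$ are continuous, so any weak limit point has the required properties. ∎

### A.2 Proof of Lemma 2

Take independent maps $\Phi_i$ from Lemma 1, and realize $Y_i=m(\Phi_i)$. By appending identity maps, we may assume that $n=2^k$. For an interval $J=\{a,\dots,b\}$, set
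$$\Phi_J=\Phi_b\circ\cdots\circ\Phi_a,\qquad Y_J=m(\Phi_J),\qquad F_J(x)=x+Y_J-\Phi_J(x).$$
The map $\Phi_J$ is 1-Lipschitz, and $\Phi_J(g)\sim\gamma$ by induction. Hence $Y_J\le_{\rm cx}g$. Note also that $m(F_J)=0$.

*Step 1: one map.* The matrix $M=I-\nabla\Phi_i(g)$ is symmetric, with $0\preceq M\preceq I$. For a unit vector $u$, the Gaussian Poincaré inequality, applied conditionally on $\Phi_i$, gives
$$1=\mathbb E\langle\Phi_i(g),u\rangle^2\le\mathbb E\langle Y_i,u\rangle^2+\mathbb E|(I-M)u|^2\le\mathbb E\langle Y_i,u\rangle^2+1-\mathbb E\langle Mu,u\rangle .$$
Therefore
$$\mathbb EM\preceq\operatorname{Cov}(Y_i).\tag{3}$$

*Step 2: a composition.* For symmetric matrices $0\preceq M_i\preceq I$ and any vector $u$,
$$\big|u-(I-M_\ell)\cdots(I-M_1)u\big|^2\le\sum_{i=1}^\ell\langle M_iu,u\rangle .\tag{4}$$
This is a form of the quantum union bound (cf. Gao, 2015). To verify it, put $u_0=u$ and $u_i=(I-M_i)u_{i-1}$. Since $M_i^2\preceq M_i$,
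$$|u_i-u|^2-|u_{i-1}-u|^2\le-\langle M_iu_{i-1},u_{i-1}\rangle+2\langle M_iu_{i-1},u\rangle\le\langle M_iu,u\rangle .$$
Summing over $i$ gives (4).

In the evaluation of $\Phi_J(g)$, the argument of each $\Phi_i$ is standard Gaussian and independent of $\Phi_i$. It is thus almost surely a point of differentiability. By the chain rule, $\nabla\Phi_J(g)^\top$ is a product of matrices $I-M_i$, each with the law considered in Step 1. Define
$$D_J=\tfrac14\nabla F_J(g)\nabla F_J(g)^\top .$$
Since $F_J$ is 2-Lipschitz, and by (3) and (4),
$$0\preceq D_J\preceq I,\qquad\mathbb ED_J\preceq\sum_{i\in J}\operatorname{Cov}(Y_i).\tag{5}$$

The Maurey–Pisier inequality (Pisier, 1986) states that a Lipschitz map $F$ satisfies $F(g)-m(F)\le_{\rm cx}\frac\pi2\nabla F(g)g'$, where $g'$ is an independent copy of $g$. Applying it conditionally on $\Phi_J$ gives
$$F_J(g)\le_{\rm cx}\pi D_J^{1/2}g' .\tag{6}$$

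*Step 3: merging two intervals.* Let $J$ be a dyadic interval with left half $J^-$ and right half $J^+$. Then
$$\Phi_J(x)=\Phi_{J^-}(x)+Y_{J^+}-F_{J^+}(\Phi_{J^-}(x)).$$
Integrating against $\gamma$ yields
$$Y_{J^-}+Y_{J^+}=Y_J+R_J,\qquad R_J:=\int F_{J^+}(\Phi_{J^-}(x))\,d\gamma(x).\tag{7}$$
The vector $\Phi_{J^-}(g)$ is standard Gaussian and independent of $\Phi_{J^+}$. By Jensen's inequality and (6),
$$R_J\le_{\rm cx}F_{J^+}(\Phi_{J^-}(g))\overset d=F_{J^+}(g)\le_{\rm cx}\pi D_{J^+}^{1/2}g' .$$

Let $R_j$ be the sum of the $R_J$ over dyadic intervals of length $2^j$. These terms depend on disjoint sets of maps, so they are independent. Hence $R_j\le_{\rm cx}\pi\Lambda_j^{1/2}g$, where $\Lambda_j$ is the sum of independent versions of the matrices $D_{J^+}$. The stated properties of $\Lambda_j$ follow from (5). Summing (7) over all dyadic intervals gives the decomposition, with $Z=Y_{\{1,\dots,n\}}$. ∎

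### A.3 Proof of Theorem 1

By (2), Lemma 2 applies to $Y_i=X_i/(2C_0K)$ with $k=\lceil\log_2n\rceil$. Put $q=v^2/(2C_0K)^2$. Lemmas 7(b) and 6(d) give $R_j\in\mathcal B_r(\pi\sqrt q,\pi)$. Also $Z\in\mathcal B_r(0,1)$, because $\eta_r\ge1$. Add these terms using Lemma 6(c) and rescale. ∎

### A.4 Proof of Theorem 2

We say that $P(\lambda;A,B)$ holds if $S_n\in\mathcal B_r(A\sqrt n,B)$ for all $d,n,r\ge1$ and all $X\in\mathbb R^d$ with
$$\operatorname{Cov}(X)\preceq I,\qquad\mathbb E|X|^2\le r,\qquad2X\le_{\rm cx}\lambda g .$$
Lemma 4 obtains the correct leading constant with a poor dependence on $\lambda$. Lemma 5 then uses Lemma 2 to replace $\lambda$ by roughly $\log\lambda$. In Lemma 4, the Itô representation of a contraction follows Song (2026), and the pooling of covariances across independent copies follows Eldan et al. (2020).

**Lemma 4.** *For $\lambda\ge1$ and $\delta\in(0,1)$, the property $P(\lambda;1+\delta,C\lambda^3/\delta^2)$ holds.*

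*Proof.* Realize $Y=X/\lambda$ as $m(\Phi)$, and let $(B_s)$ be an independent Brownian motion. The standard Gaussian vector $x=\Phi(B_1)$ has the representation
$$x=Y+\int_0^1\Gamma_s\,dB_s,\qquad\Gamma_s=\mathbb E[\nabla\Phi(B_1)\mid\Phi,B_s].$$
Set $M=I-\int_0^1\Gamma_s^2\,ds$. Then $0\preceq M\preceq I$, and $\mathbb EM=\operatorname{Cov}(Y)$ by the Itô isometry.

Let $g'$ be an independent standard Gaussian vector, and put $z=x-Y+M^{1/2}g'$. For every $u$,
$$\mathbb E[e^{\langle u,z\rangle}\mid\Phi]=e^{|u|^2/2}\,\mathbb E\Big[e^{\int_0^1\langle\Gamma_su,dB_s\rangle-\frac12\int_0^1|\Gamma_su|^2ds}\,\Big|\,\Phi\Big]=e^{|u|^2/2}.$$
So $z$ is standard Gaussian and independent of $Y$.

We now iterate the passage from $x$ to $z$. Start with $x_1\sim\gamma$. Given the past, draw $(Y_i,M_i)$ from the conditional law of $(Y,M)$ given $x=x_i$. Draw a fresh standard Gaussian $g_i'$, and set
$$x_{i+1}=x_i-Y_i+M_i^{1/2}g_i' .$$
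The pair $(Y_i,x_{i+1})$ has the law of $(Y,z)$ and depends on the past only through $x_i$. By induction, $Y_1,\dots,Y_\ell,x_{\ell+1}$ are independent. Consequently,
$$\sum_{i\le\ell}Y_i\ \le_{\rm cx}\ \sum_{i\le\ell}Y_i+x_{\ell+1}=x_1+\sum_{i\le\ell}M_i^{1/2}g_i' .\tag{8}$$

Add (8) over $N$ independent chains. The starting points sum to a copy of $\sqrt Ng$. Let $\zeta_i$ be the sum of the $N$ terms $M_i^{1/2}g_i'$ at step $i$. Given everything drawn in all chains up to and including the matrices $M_i$, the vector $\zeta_i$ is $N(0,\Lambda_i)$, where $\Lambda_i$ is a sum of $N$ independent copies of $M$.

Put $q=N/\lambda^2$ and $\theta_i=\min\{1,(q/\|\Lambda_i\|_{\rm op})^{1/2}\}$. The conditional covariance of $\theta_i\zeta_i$ is at most $qI$. Replacing these increments by independent $N(0,qI)$ vectors, from last to first, shows that
$$\sum_{i\le\ell}\theta_i\zeta_i\le_{\rm cx}\sqrt{\ell q}\,g .$$
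The conditional covariance of $(1-\theta_i)\zeta_i$ has norm $(\|\Lambda_i\|_{\rm op}^{1/2}-\sqrt q)_+^2$. Hence $(1-\theta_i)\zeta_i\le_{\rm cx}\eta_rg$, by Lemmas 7(b) and 6(d). Multiplying by $\lambda$, we obtain
$$S_{N\ell}\in\mathcal B_r\big(\lambda\sqrt N+\sqrt{N\ell},\ \lambda\ell\big).$$

Choose $\ell=\lceil\lambda^2/\delta^2\rceil$ and $N=\lceil n/\ell\rceil$. The first parameter is then at most $(1+\delta)(\sqrt n+\sqrt\ell)$. Since $S_n\le_{\rm cx}S_{N\ell}$, Lemma 6(c) finishes the proof. ∎

**Lemma 5.** *For $\lambda\ge2$ and $\delta\in(0,1)$, put*
$$k=\lceil2\log_2\lambda\rceil,\qquad\tau=\Big(\frac{\delta}{4\pi k}\Big)^2,\qquad s=16\log\frac4\tau,\qquad\lambda'=2(1+\pi k\sqrt s).$$
*If $P(\lambda';A,B)$ holds with $A\le2$, then so does $P\big(\lambda;\,(1+\delta)A+\delta,\,C\lambda\sqrt s\,(B+k)\big)$.*

*Proof.* Let $\ell=2^k$, so that $\lambda\le\sqrt\ell\le2\lambda$. Lemma 2, applied to the vectors $X_i/\sqrt\ell$, gives
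$$W:=S_\ell/\sqrt\ell=Z+\sum_{j\le k}R_j,\qquad\mathbb E\Lambda_j\preceq\operatorname{Cov}(X).$$
Write $\Lambda_j=\Lambda_j^-+\Lambda_j^+$, where $\Lambda_j^+$ is the spectral part with eigenvalues exceeding $s$. The square root splits in the same way. By Lemma 6(b), we have $R_j=R_j^-+R_j^+$ with $R_j^\pm\le_{\rm cx}\pi(\Lambda_j^\pm)^{1/2}g$.

By Lemma 7(c), the matrix $H_j=\mathbb E(e^{\Lambda_j^+/16}-I)$ satisfies
$$H_j\preceq e^{-s/16}\,\mathbb Ee^{\Lambda_j/8}\preceq\tau I,\qquad\operatorname{tr}H_j\le r.\tag{9}$$
In particular, $\mathbb E\Lambda_j^+\preceq16\tau I$.

Set $W''=\sum_jR_j^+$, $W'=W-W''$ and $r'=r/\tau$. The triangle inequality in $L^2$ gives $\operatorname{Cov}(W'')\preceq\delta^2I$ and $\mathbb E|W''|^2\le\pi^2k^2r$. Since $W$ has the covariance of $X$, and $W'=Z+\sum_jR_j^-$, it follows that
$$\operatorname{Cov}(W')\preceq(1+\delta)^2I,\qquad\mathbb E|W'|^2\le(1+\pi k)^2r\le r',\qquad2W'\le_{\rm cx}\lambda'g .$$

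Take $N$ independent copies of this construction, and treat the two parts separately.

- The hypothesis, applied to $W'/(1+\delta)$, places the sum of the copies of $W'$ in $\mathcal B_{r'}((1+\delta)A\sqrt N,2B)$.
- For each $j$, the sum of the copies of $R_j^+$ is dominated by $\pi\Lambda^{1/2}g$, where $\Lambda$ is a sum of $N$ independent copies of $\Lambda_j^+$. By (9) and Lemma 7(a), with $\theta=1/16$ and $h=N\tau$, we have $\|\Lambda\|_{\rm op}^{1/2}\le_{\rm st}4\sqrt{N\tau}+4\eta_{r'}$. Summing over $j$ places the sum of the copies of $W''$ in $\mathcal B_{r'}(\delta\sqrt N,4\pi k)$.

Since $\eta_{r'}^2=\eta_r^2+\log(1/\tau)\le s\eta_r^2$, we conclude that
$$S_{N\ell}\in\mathcal B_r\Big(\big((1+\delta)A+\delta\big)\sqrt{N\ell},\ \sqrt{\ell s}\,(2B+4\pi k)\Big).$$
Take $N=\lceil n/\ell\rceil$ and finish as in Lemma 4. ∎

*Completion of the proof.* Normalize $\sigma=1$, and put
$$\delta=\varepsilon/10,\qquad L=\log(e\kappa),\qquad L_2=\log(eL).$$
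By (2), we have $2X\le_{\rm cx}\lambda_0g$ with $\lambda_0=2C_0\kappa$. Define $\lambda_1=\lambda_0'$ and $\lambda_2=\lambda_1'$ as in Lemma 5. In both steps $s\le C_\varepsilon L_2$. In the first step $k\le CL$, and in the second $k\le C_\varepsilon L_2$. Hence
$$\lambda_1\le C_\varepsilon LL_2^{1/2},\qquad\lambda_2\le C_\varepsilon L_2^{3/2}.$$
Lemma 4 and two applications of Lemma 5 give, in turn,
$$P(\lambda_2;1+\delta,C_\varepsilon L_2^{9/2}),\qquad P(\lambda_1;1+4\delta,C_\varepsilon LL_2^{11/2}),\qquad P(\lambda_0;1+7\delta,C_\varepsilon\kappa LL_2^6).$$
As $L_2^6\le C_\varepsilon L^\varepsilon$, Theorem 2 follows. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3

Put $h=(K/\lambda)^{2\alpha/(\alpha-2)}\ge1$. Every real $x$ satisfies $x^2/\lambda^2\le|x/K|^\alpha+h$, as one sees by comparing $|x|/K$ with $(K/\lambda)^{2/(\alpha-2)}$. Let $\xi$ be an independent Bernoulli variable with mean $p=e^{-h}/2$. For unit vectors $u$,
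$$\mathbb E\exp(\langle\xi X,u\rangle^2/\lambda^2)\le1+2pe^h=2 .$$
By (2) and the theorem of Strassen (1965), we can realize a standard Gaussian $g$ with $\mathbb E[C_0\lambda g\mid\xi,X]=\xi X$.

From now on, work conditionally on $\xi=1$. The law of $X$ is unchanged, $\mathbb E[C_0\lambda g\mid X]=X$, and $g$ has density at most $1/p$ with respect to $\gamma$. The transportation inequality of Talagrand (1996) states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\,|\,\gamma)$. It provides $\tilde g\sim\gamma$ with
$$\mathbb E|g-\tilde g|^2\le2\log(1/p)\le4h .$$
Set $X'=C_0\lambda\,\mathbb E[\tilde g\mid X]$ and $X''=C_0\lambda\,\mathbb E[g-\tilde g\mid X]$. Both claims follow from Jensen's inequality. ∎

### B.2 Proof of Theorem 3

Normalize $\sigma=1$. We have $\rho\le\sqrt{\pi/2}\,\mathbb E\|g\|$, and so $\mathbb E\|g\|^2\le3(\mathbb E\|g\|)^2$ by the Poincaré inequality. Thus $V\le_{\rm cx}b\eta_rg$ implies
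$$(\mathbb E\|V\|^2)^{1/2}\le Cb\sqrt{\log(er)}\;\mathbb E\|g\| .\tag{10}$$

*Case 1: $\alpha=2$.* Apply Theorem 2 with $r=d$, and then (10).

*Case 2: $\alpha>2$.* Put $\delta=\varepsilon/4$ and apply Lemma 3 with $\lambda=\delta/C_0$. A sum of $n$ copies of $X'$ is dominated by $\delta\sqrt n\,g$. The vector $X''$ has mean zero, covariance at most $(1+\delta)^2I$, and $\Psi_2$-norm at most $C\kappa$. Theorem 2 applies to it with
$$r=d\wedge4(C_0\kappa/\delta)^{2\alpha/(\alpha-2)} .$$
Since $(1+\delta)^2+\delta\le1+\varepsilon$, we obtain
$$S_n\in\mathcal B_r\big((1+\varepsilon)\sqrt n,\ C_\varepsilon\kappa\log^{1+\varepsilon}(e\kappa)\big),\qquad\log(er)\le C_{\alpha,\varepsilon}\log(e(d\wedge\kappa)).\tag{11}$$
Now use (10).

*Case 3: $1\le\alpha<2$.* For $p\ge2$, Minkowski's inequality applied to the squared coordinates gives $(\mathbb E|X|^p)^{1/p}\le C\kappa\sqrt d\,p^{1/\alpha}$. With $R=eC\kappa\sqrt d\,p^{1/\alpha}$, we therefore have $\mathbb P(|X|>R)\le e^{-p}$. By Cauchy–Schwarz,
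$$\mathbb E|X|^2\mathbf 1_{\{|X|>R\}}\le C\kappa^2de^{-p/2}\le\varepsilon^2/2$$
for a suitable $p=C_\varepsilon\log(e\kappa d)$.

Let $X'$ and $X''$ be the centered versions of $X\mathbf 1_{\{|X|\le R\}}$ and $X\mathbf 1_{\{|X|>R\}}$. A sum $S_n''$ of $n$ copies of $X''$ satisfies
$$(\mathbb E\|S_n''\|^2)^{1/2}\le\rho\,\varepsilon\sqrt{n/2}\le\varepsilon\sqrt n\,\mathbb E\|g\| .$$
The vector $X'$ has covariance at most $I$. Since $x^2\le R^{2-\alpha}|x|^\alpha$ for $|x|\le R$,
$$\|X'\|_{\Psi_2}\le2\kappa^{\alpha/2}R^{1-\alpha/2}\le C\kappa\,d^{1/2-\alpha/4}\sqrt p .$$
Apply Theorem 2 to $X'$ with $r=d$, use (10), and include $S_n''$ in $V$. The powers of $\log(e\kappa d)$ add up to $\frac12+(1+\varepsilon)+\frac12$. ∎

### B.3 Proof of Theorem 4

Again let $\sigma=1$.

*Case 1: $1\le\alpha<2$.* Put $m=d^{\alpha/2}$ and $M=\lceil e^m\rceil$. Draw $v_1,\dots,v_M$ independently and uniformly from $\{\pm1\}^d$.

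For a fixed unit vector $u$, the variables $\exp(|\langle v_j,u\rangle|^\alpha/4)$ lie in $[1,e^{m/4}]$ and have mean at most $e^{1/4}\sqrt2<2$. By Hoeffding's inequality, their average exceeds 3 with probability at most $\exp(-2e^{m/2})$. The sphere has a $d^{-1/2}$-net with at most $(3\sqrt d)^d$ points. For large $d$, we can therefore fix the $v_j$ so that the average is at most 3 at every point of the net.

Passing to the nearest net point changes each $\langle v_j,u\rangle$ by at most 1, and $(x+1)^\alpha\le2x^\alpha+2$ for $x\ge0$. Hence, for all unit $u$,
$$\frac1M\sum_j\exp(|\langle v_j,u\rangle|^\alpha/8)\le3e^{1/4}<4 .$$
For a uniform index $J$, Jensen's inequality gives $\|v_J\|_{\Psi_\alpha}\le16$. Since $x^2\le2(e^{|x|^\alpha}-1)$, also $\mathbb Ev_Jv_J^\top\preceq512I$.

Let $\zeta\in\{0,\pm1\}$ be symmetric and independent of $J$, with $\mathbb P(\zeta\ne0)=\kappa^{-2}$. Then
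$$X=(\kappa/32)\,\zeta v_J\in\mathcal P_\alpha(d,1,\kappa).$$
Let $s=n/\kappa^2\ge1$ and $Q=\sum_{i\le n}\zeta_iv_{J_i}$. Each coordinate of $Q$ has the law of $\sum_i\zeta_i$. Thus $\mathbb E|Q|^2=sd$ and $\mathbb E|Q|^4\le4s^2d^2$, and the Paley–Zygmund inequality gives $\mathbb P(|Q|^2\ge sd/2)\ge1/16$. By Markov's inequality, more than $32s$ of the $\zeta_i$ are nonzero with probability at most $1/32$.

Let $T$ consist of the normalized nonzero sums of at most $32s$ vectors $\pm v_j$, with repetitions allowed. Define $\|x\|=\max_{t\in T}\langle x,t\rangle$. Since $|T|\le(2M+1)^{32s}$,
$$\mathbb E\|g\|\le\sqrt{2\log|T|}\le C\sqrt{sm}.$$
With probability at least $1/32$, we have $\|Q\|=|Q|\ge\sqrt{sd/2}$. Therefore
$$\mathbb E\|S_n\|\ge c\kappa\sqrt{sd}\ge c'\kappa\,d^{1/2-\alpha/4}\,\mathbb E\|g\| .$$

*Case 2: $\alpha\ge2$.* Put $h=c_1\kappa\log^{1/\alpha}\kappa$ and $p=h^{-2}$, where $c_1$ is a small universal constant. For $\kappa\ge C_\alpha$ we have $h\ge\kappa$. Let $\xi_1,\dots,\xi_D$ be Bernoulli variables with mean $p$. Take them independent if $\alpha=2$. If $\alpha>2$, take them to be indicators of disjoint events, which is possible since $Dp\le1/\kappa$. Set
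$$X=h\sum_{j\le D}(\xi_j-p)e_j,\qquad\|x\|=\max_{j\le D}|x_j| .$$

In both cases $\operatorname{Cov}(X)\preceq I$. An indicator with mean at most $1/\kappa$ has $\Psi_\alpha$-norm at most $\log^{-1/\alpha}\kappa$. For $\alpha=2$, apply this to each $\xi_j$ and use independence. For $\alpha>2$, apply it to $|\sum_j\xi_je_j|$. In either case $\|X\|_{\Psi_\alpha}\le Ch\log^{-1/\alpha}\kappa\le\kappa$.

Let $A=10^5$. We may assume that $D\ge A^2$ and $p\le1/A$. Choose
$$m=\Big\lfloor\frac{\log D}{2\log A}\Big\rfloor\ge1,\qquad n=\Big\lceil\frac m{Ap}\Big\rceil\ge m,$$
so that $m/A\le np\le2m/A$. The number $B_j$ of successes in coordinate $j$ is binomial, and
$$\mathbb P(B_j\ge m)\ge(np/m)^me^{-2np}\ge A^{-2m}\ge1/D .$$
Moreover, $\mathbb P(\max_jB_j<m)\le\prod_j\mathbb P(B_j<m)\le e^{-1}$. The first inequality holds by independence when $\alpha=2$, and is the multinomial inequality of Mallows (1968) when $\alpha>2$. It follows that $\mathbb E\|S_n\|\ge hm/4$.

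On the other hand, $\log(2D)\le8m\log A$, and so
$$2\sqrt n\,\mathbb E\|g\|\le2h\sqrt{2m/A}\,\sqrt{2\log(2D)}\le2hm\sqrt{32\log A/A}<hm/4 .$$
Thus $N_\alpha(d,\kappa)>n\ge ch^2\log D$. ∎

### B.4 Proof of Corollary 1

The upper bounds follow from Theorem 3, with $\varepsilon/4$ in place of $\varepsilon$. For $\alpha\ge2$, the lower bounds are Theorem 4(2). For $\alpha<2$, apply Theorem 4(1) with $n=\lfloor c^2\kappa^2d^{1-\alpha/2}/5\rfloor$, which is at least $\kappa^2$ when $d\ge C_\alpha$. ∎

## C Proofs for Section 4

### C.1 Proof of Corollary 2

Let $S=U+V\in\mathcal B_r(a,b)$ and $w=\mathbb E\|g\|$. Convex domination and Gaussian concentration give
$$\mathbb Ee^{\theta\|U\|}\le\exp(\theta aw+\theta^2a^2\rho^2/2),\qquad\theta>0 .$$
Hence $\|U\|\le a(w+\rho\sqrt{2t})$ with probability at least $1-e^{-t}$. Similarly,
$$(\mathbb E\|V\|^t)^{1/t}\le b\,(\mathbb E\eta_r^t)^{1/t}(\mathbb E\|g\|^t)^{1/t}\le Cb\sqrt{\log r+t}\,(w+\rho\sqrt t).$$
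By Markov's inequality, $\|V\|$ exceeds $e$ times this bound with probability at most $e^{-t}$. Insert the parameters from Theorem 2 or (11), and divide by $n$. ∎

### C.2 Proof of Corollary 3

Theorem 3, applied to the Euclidean norm, gives $S_n/\sqrt n=U+V$ with $U\le_{\rm cx}(1+\varepsilon)g$ and $\mathbb E|V|^2\le4\varepsilon^2d$. Isotropy then forces $\mathbb E|U|^2\ge(1-2\varepsilon)^2d$. In a martingale coupling of $U$ and $(1+\varepsilon)g$,
$$\mathbb E|(1+\varepsilon)g-U|^2=(1+\varepsilon)^2d-\mathbb E|U|^2\le6\varepsilon d .$$
Hence $W_2(S_n/\sqrt n,g)\le(3\varepsilon+\sqrt{6\varepsilon})\sqrt d\le6\sqrt{\varepsilon d}$. ∎

## D Technical Lemmas

**Lemma 6.** *All coefficients below are nonnegative.*

*(a) If $U\le_{\rm cx}aZ$ and $U'\le_{\rm cx}a'Z$, then $U+U'\le_{\rm cx}(a+a')Z$, whatever the joint law of $U$ and $U'$.*

*(b) If $R\le_{\rm cx}U+V$, then $R=R'+R''$ for functions $R',R''$ of $R$ with $R'\le_{\rm cx}U$ and $R''\le_{\rm cx}V$.*

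*(c) The class $\mathcal B_r(a,b)$ is closed downward in the convex order. Its parameters $(a,b)$ add under sums with arbitrary dependence. Moreover, $\mathcal B_r(a+a',b)\subset\mathcal B_r(a,b+a')$.*

*(d) Let $\Lambda\succeq0$ be random. If $\|\Lambda\|_{\rm op}^{1/2}\le_{\rm st}\xi$, then $\Lambda^{1/2}g\le_{\rm cx}\xi g$. In particular, $\|\Lambda\|_{\rm op}^{1/2}\le_{\rm st}a+b\eta_r$ implies $\Lambda^{1/2}g\in\mathcal B_r(a,b)$.*

*Proof.* (a) Write $U+U'$ as a convex combination of $(a+a')U/a$ and $(a+a')U'/a'$. The case of a zero coefficient is trivial.

(b) Strassen's theorem gives a coupling with $R=\mathbb E[U+V\mid R]$. Take $R'=\mathbb E[U\mid R]$ and $R''=\mathbb E[V\mid R]$.

(c) The first claim follows from (b). Part (b) also allows the two parts in Definition 3 to be chosen as functions of $S$, so additivity follows from (a). For the inclusion, split $U$ proportionally and use $g\le_{\rm cx}\eta_rg$.

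(d) Conditionally on $\Lambda$, adding independent centered Gaussian noise turns $\Lambda^{1/2}g$ into a copy of $\|\Lambda\|_{\rm op}^{1/2}g$. For convex $f$, the function $s\mapsto\mathbb Ef(sg)$ is even and convex, hence nondecreasing for $s\ge0$. This gives the first claim, and the second follows from (c). ∎

Parts (a) and (b) of the last lemma are the standard matrix Chernoff argument with an intrinsic dimension (Tropp, 2012; Minsker, 2017).

**Lemma 7.** *Let $\Lambda=\sum_iD_i$ be a finite sum of independent bounded positive semidefinite matrices, and let $r\ge1$.*

*(a) Let $\theta,h>0$, and suppose that $H=\sum_i\mathbb E(e^{\theta D_i}-I)$ satisfies $H\preceq hI$ and $\operatorname{tr}H\le rh$. Then $\theta\|\Lambda\|_{\rm op}\le_{\rm st}h+\log r+\mathcal E$.*

*(b) If $D_i\preceq I$, $\mathbb E\Lambda\preceq qI$ and $\operatorname{tr}\mathbb E\Lambda\le rq$, then $\|\Lambda\|_{\rm op}^{1/2}\le_{\rm st}\sqrt q+\eta_r$.*

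*(c) If the assumptions of (b) hold with $q=1$, then $\mathbb E\operatorname{tr}(e^{\Lambda/16}-I)\le r$ and $\mathbb Ee^{\Lambda/8}\preceq4I$.*

*Proof.* (a) The subadditivity lemma of Tropp (2012) states that $\mathbb E\operatorname{tr}e^{\theta\Lambda}\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{\theta D_i})$. Using $\log A\preceq A-I$ and the convexity of the exponential on $[0,h]$, we obtain
$$\mathbb E\operatorname{tr}(e^{\theta\Lambda}-I)\le\operatorname{tr}(e^H-I)\le r(e^h-1).\tag{12}$$
For $y\ge h$, Markov's inequality gives
$$\mathbb P(\theta\|\Lambda\|_{\rm op}\ge y)\le r\,\frac{e^h-1}{e^y-1}\le re^{h-y}.$$

(b) Here $H\preceq(e^\theta-1)\mathbb E\Lambda$. For $s>q$, take $\theta=\log(s/q)$, $h=s-q$ and $y=\theta s$. Since $\log(s/q)\ge2(1-\sqrt{q/s})$, we have $y-h\ge(\sqrt s-\sqrt q)^2$. Thus
$$\mathbb P(\|\Lambda\|_{\rm op}\ge s)\le re^{-(\sqrt s-\sqrt q)^2}.$$

(c) The trace bound is (12) with $\theta=1/16$ and $h=e^{1/16}-1$.

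For the second bound, let $\mathcal H_m$ be the space of square-integrable $\mathbb R^d$-valued functions of $(D_i)$ whose Hoeffding decomposition has degree at most $m$. Multiplication by $\Lambda$ maps $\mathcal H_m$ into $\mathcal H_{m+1}$. Let $\mathbb E_i$ denote integration in $D_i$. Every $f\in\mathcal H_m$ satisfies $\sum_i\mathbb E|f-\mathbb E_if|^2\le m\,\mathbb E|f|^2$. Therefore
$$
\begin{aligned}
\mathbb E\langle f,\Lambda f\rangle&\le2\sum_i\mathbb E\langle\mathbb E_if,(\mathbb ED_i)\mathbb E_if\rangle+2\sum_i\mathbb E|f-\mathbb E_if|^2\\
&\le2\,\mathbb E\langle f,(\mathbb E\Lambda)f\rangle+2m\,\mathbb E|f|^2\le2(m+1)\,\mathbb E|f|^2,
\end{aligned}
$$
where the second line uses Jensen's inequality.

For $m\ge1$, the compression of $\Lambda$ to $\mathcal H_m$ is thus a positive operator of norm at most $4m$. Applying it $m$ times to a constant unit vector $u$ gives $\Lambda^mu$, so $\mathbb E\Lambda^{2m}\preceq(4m)^{2m}I$. Finally, $(2m)!\ge(2m/e)^{2m}$ yields
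$$\mathbb Ee^{\Lambda/8}\preceq2\,\mathbb E\cosh(\Lambda/8)\preceq2\sum_{m\ge0}(e/4)^{2m}I\preceq4I .\qquad∎$$
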